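# The Entropic Estimator in Finite Samples: Rate-Optimal Confidence Regions under Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the small sample accuracy of the entropic (maximum entropy in the mean) estimator of a linear model with $K$ coefficients and a diffuse signal reference. The errors are independent and symmetric. Either they have known log-concave laws, which serve as the noise reference, or they have unknown concave densities on known intervals and the reference is uniform. For every full rank design, sample size and confidence level of at least $1/2$, the estimator has a confidence region of nearly minimal volume. Its volume radius is within a universal constant of that of any convex region of fixed shape around any estimator, even one that knows the error laws. At level $1-e^{-t}$ with $t\ge\max(K,3)$, it is optimal up to a universal constant in all norms at once. The results extend to dependent blocks and to any number of incidental parameters, with constants polynomial in the residual dimension of a block and in a measure of misspecification. In this setting least squares and maximum likelihood can each lose a power of the sample size. For a single coefficient at a fixed confidence level, our bound loses a factor $K$.

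**Keywords:** maximum entropy in the mean; small sample properties; log-concave noise; adaptive estimation; incidental parameters

## 1. Introduction

Applied work often has to be done with few observations, many parameters and little knowledge of the errors beyond their range. Entropic estimators were designed for this situation. One places reference measures on the signal and the noise, chooses the distribution of largest entropy whose means reproduce the data, and reports those means [1–4]. Golan and Gzyl [1] developed the method for normal, Laplace, gamma and uniform references. They argued that its main advantage over least squares (LS) and maximum likelihood (ML) lies in finite samples, and left the small sample theory open.

This paper has three aims. First, we prove an error bound for every design and sample size under symmetric log-concave noise. Second, we show that no estimator can improve it by more than a constant factor, in the senses of Theorem 4.2. Third, we show that LS and ML do not share this property.

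For a concrete case, let $y=X\beta+\varepsilon$, where the errors have unknown symmetric concave densities on $[-1,1]$. Depending on the density, a location parameter can be estimated from $N$ observations at rate $N^{-1}$, at rate $(N\ln N)^{-1/2}$, or at many rates in between. The entropic estimator with a uniform noise reference is one convex program with no tuning parameter, and it attains the best rate in each case.

The known results for entropic estimators are of other kinds. They concern limits with $K$ fixed (Golan and Gzyl [1]; Mittelhammer, Cardell and Marsh [5]), convex duality and algorithms [4,6], or the effect of estimating the reference from a sample [7]. Bai *et al.* [8] study the convergence of the related analytic center estimator.

Measuring accuracy by Hellinger affinity goes back to Le Cam [9] and to Ibragimov and Has'minskii [10]. For fixed designs, the $\rho$-estimators of Baraud, Birgé and Sart [11] satisfy such bounds with a logarithmic factor. They are more robust than our estimator, but are not given by convex programs. Yi and Neykov [12] study uniform noise with random designs. Adaptation to an unknown symmetric error law, up to logarithms, is due to Kao, Xu and Zhang [13] and Compton and Valiant [14] for location, and to Compton and Schramm [15] for Gaussian designs. Those three papers do not need the support of the noise. We do, and in return we obtain arbitrary designs, incidental parameters and no logarithms.

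The proof has two steps. The main one shows that the entropic criterion separates two parameter values as well as the true likelihood does, up to a constant in the exponent. It uses the self-concordance of log-Laplace transforms, due to Bubeck and Eldan [16]. (Self-concordance is applied to regular M-estimation in [17].) The second step is a volume argument which makes the separation uniform.

Section 2 states the problem and Section 3 gives examples. Section 4 contains the main results, and Section 5 compares the estimator with LS, ML and Bayes. Section 6 shows that two of our restrictions are needed. Section 7 treats the entropy ratio statistic and Section 8 concludes. The longer proofs are in the Appendix.

## 2. Problem Statement and Solution

### 2.1. Notation and Problem Statement

The data come in $n$ blocks:
$$y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i\in\mathbb R^{N_i},\qquad i=1,\dots,n. \tag{1}$$
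Here $\beta\in\mathbb R^K$ is of interest and the $\gamma_i$ are unrestricted incidental parameters. Let $m_i=N_i-\operatorname{rank}Z_i\ge1$ and $m=\max m_i$. Choose an $m_i\times N_i$ matrix $M_i$ whose kernel is the range of $Z_i$. Put $W_i=M_iX_i$ and $\eta_i=M_i\varepsilon_i$, and stack these into $W$ and $\eta$. In the *ordinary case* each block is one observation and there are no $\gamma_i$. Then $m=1$ and $W=X$.

The letter $C$ denotes universal constants, $|\cdot|$ applied to a set is its volume, and KL is the Kullback–Leibler divergence. For a law $Q$, the tilt $Q^\tau$ is the probability proportional to $e^{\langle\tau,x\rangle}Q(dx)$, when it exists. We often use Prékopa's theorem [18] that marginals of log-concave functions are log-concave.

**Assumption 2.1.** The matrix $W$ has rank $K$ and the $\varepsilon_i$ are independent. The true law $F_i$ of $\varepsilon_i$ and its reference measure $Q_i$ have even log-concave densities with the same support.

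**Assumption 2.2.** There is $\kappa<\infty$ such that, whenever $Q_i^\tau$ exists, so does $F_i^\tau$, and $\mathrm{KL}(Q_i^\tau\|F_i^\tau)\le\kappa$.

All our constants depend only on
$$\nu=2(m+\kappa).$$
If the reference is the true law, then $\kappa=0$. The next lemma covers the case in which only the support is known.

**Lemma 2.1.** Let $Q_i$ be uniform on a convex body. Let $F_i$ have a density proportional to $G^\alpha$ on that body, where $G\ge0$ is concave and $\alpha\ge0$. Then Assumption 2.2 holds with $\kappa=\alpha+\ln(1+\Gamma(\alpha+1))$.

**Comment.** For a concave density this gives $\kappa<2$. If a block has independent coordinates, their values of $\kappa$ add. In both situations described in the abstract, $\nu\le6$.

### 2.2. The Solution

For a law $Q$, let $\Lambda_Q(\tau)=\ln\int e^{\langle\tau,x\rangle}dQ$ and $I_Q(x)=\sup_\tau\{\langle\tau,x\rangle-\Lambda_Q(\tau)\}\ge0$. If a tilt of $Q$ has mean $x$, it has the largest entropy relative to $Q$ among laws with that mean, and this entropy is $-I_Q(x)$. As in [4,6], we therefore define the entropic estimator $\beta^*$ by minimizing
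$$I_s(b)+\sum_i I_{Q_i}(y_i-X_ib-Z_ig_i) \tag{2}$$
over $b$ and the $g_i$. Here $I_s=I_{Q_s}$ comes from the signal reference $Q_s$. That reference is *diffuse* if $I_s\equiv0$, which is the limit of normal references with growing variance.

**Lemma 2.2.** Let $J_i=I_{M_iQ_i}$, where $M_iQ_i$ is the image of $Q_i$ under $M_i$. Then $\min_g I_{Q_i}(x-Z_ig)=J_i(M_ix)$. The pair $(M_iQ_i,M_iF_i)$ inherits the properties of $(Q_i,F_i)$ in Assumptions 2.1 and 2.2.

**Proof.** We have $\Lambda_{M_iQ_i}=\Lambda_{Q_i}\circ M_i^t$, and $\Lambda_{Q_i}$ is finite near $0$. The first claim is then the formula for the conjugate of a composition ([19], Theorem 16.3). The images are log-concave by Prékopa's theorem. Their tilts are images of tilts, and taking images does not increase KL. ∎

Thus eliminating the incidental parameters produces exactly the entropic criterion of the reduced data. The error $\beta^*-\beta$ minimizes $I_s(\beta+h)+\Phi(h)$, where
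$$\Phi(h)=\sum_i\big[J_i(\eta_i-W_ih)-J_i(\eta_i)\big]. \tag{3}$$
This function is closed, coercive and strictly convex on its domain. Hence $\beta^*$ exists and is unique almost surely if $I_s(\beta)<\infty$.

Let $f_i$ be the true density of $\eta_i$. We measure errors by the Bhattacharyya divergence
$$B(h)=-\sum_i\ln\int\sqrt{f_i(x)f_i(x+W_ih)}\,dx,\qquad D_t=\{h:B(h)\le t\}.$$
The function $B$ is even, continuous at $0$, and tends to infinity with $h$. It is convex by Prékopa's theorem, and $B(0)=0$. So $D_t$ is a symmetric convex body for $t>0$. With $V=\int e^{-B}$, convexity gives, for $a\ge1$,
$$D_{at}\subset aD_t,\qquad \int e^{-B/a}\le a^KV,\qquad \int e^{-aB}\ge a^{-K}V. \tag{4}$$

## 3. Closed Form Examples

Consider the ordinary case with $N$ identically distributed errors and a diffuse signal reference. Then $B(h)=\sum_iB_1(\langle x_i,h\rangle)$, where the $x_i$ are the rows of $X$. Theorem 4.1 will show that $B((\beta^*-\beta)/3)$ is at most a constant times $K+t$, with probability at least $1-e^{-t}$.

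### 3.1. Normal Noise

Here $B(h)=\|Xh\|_2^2/(8\sigma^2)$. With the normal reference, $\beta^*$ is the LS estimator and we recover its usual bound.

### 3.2. Uniform Noise

On $[-1,1]$ we have $B_1(s)=-\ln(1-|s|/2)_+\ge|s|/2$. With the uniform reference, every full rank design therefore gives
$$\|X(\beta^*-\beta)\|_1\le C(K+t). \tag{5}$$
The total absolute error of the $N$ fitted values does not grow with $N$.

### 3.3. Known Bounds and Unknown Shape

Keep the uniform reference, and let the true density be proportional to $(1-x^2)^\alpha$ with $\alpha$ unknown. As $s\to0$, $B_1(s)$ has order $|s|^{1+\alpha}$, $s^2\ln(1/|s|)$ or $s^2$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

Suppose that for every $h$ at least $aN$ rows satisfy $|\langle x_i,h\rangle|\ge a\|h\|_2$, where $0<a\le1$. Then $B(h)\ge NB_1(a^2\|h\|_2)$. For small $K/N$, with probability at least $1-e^{-K}$, the Euclidean error is at most a constant depending on $a$ and $\alpha$ times
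$$(K/N)^{1/(1+\alpha)},\qquad \big(K/(N\ln(N/K))\big)^{1/2}\qquad\text{or}\qquad (K/N)^{1/2},$$
respectively. The estimator is the same in all three cases.

## 4. Main Results

### 4.1. Two Inequalities

The first inequality needs no symmetry.

**Proposition 4.1** (Separation). Let $Q$ and $F$ have log-concave densities with the same support, in dimension at most $m$, and satisfy Assumption 2.2. Let $J=I_Q$, and let $\xi$ have law $F$ and density $f$. There are universal $c_0,c_1\in(0,1)$ such that, with $c=c_0\nu^{-6}$ and $c'=c_1\nu^{-11}$, for every $v$,
$$\frac12\sum_{\pm}E\,e^{-c[J(\xi\pm v)-J(\xi)]}\le\Big(\int\sqrt{f(x)f(x+v)}\,dx\Big)^{c'}.$$

If $Q$ and $F$ are even, the two expectations are equal. Independence and Lemma 2.2 then give
$$E\,e^{-c\Phi(h)}\le e^{-c'B(h)}\qquad\text{for all }h. \tag{6}$$

For the second inequality, write $\eta=W\theta+\omega$ with $\omega$ orthogonal to the range of $W$.

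**Lemma 4.1** (Volume). One can define a random variable $\rho$ such that, given $(\omega,\rho)$, the vector $\theta$ is uniform on a set of volume $g=g(\omega,\rho)$, and
$$E\,g^{-1/2}\le(2\cdot4^K/V)^{1/2}.$$

### 4.2. Small Sample Properties

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 there is a universal $C_0\ge1$ such that, for every $t>0$, with probability at least $1-e^{-t}$,
$$\Phi(h)\ge\frac{B(h/3)}{C_0\nu^5}-C_0\nu^7(K+t)\qquad\text{for all }h. \tag{7}$$
Put $C_\nu=C_0^2\nu^{12}$. On the same event, for any signal reference with $I_s(\beta)<\infty$,
$$B\big((\beta^*-\beta)/3\big)\le C_\nu\big(K+t+I_s(\beta)\big). \tag{8}$$

**Comment.** Suppose that $Q_s$ is uniform on a symmetric convex body $C_s$ and $\beta\in\frac12C_s$. The uniform law on $\beta+\frac12C_s$ has mean $\beta$, so $I_s(\beta)\le K\ln2$. Such a constraint changes (8) only by a constant factor.

### 4.3. Optimality

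Say that an estimator $\tilde\beta$ *attains* a Borel set $\Theta$ at level $1-e^{-t}$ if $P(\tilde\beta-\beta\in\Theta)\ge1-e^{-t}$ for all $\beta$ and $\gamma$. Then $\tilde\beta-\Theta$ is a confidence region of fixed shape. The estimator may depend on the true laws $F_i$.

**Proposition 4.2** (Lower bounds). Under Assumption 2.1, suppose that some estimator attains $\Theta$ at level $1-e^{-t}$.

(a) If $t\ge\ln2$, then $|D_K|^{1/K}\le87\,|\Theta|^{1/K}$.

(b) If $t\ge3$, then $D_{t/4}\subset\Theta-\Theta$.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, let the signal reference be diffuse, and let $\tilde\beta$ be any estimator.

(a) If $\tilde\beta$ attains a convex set $\Theta$ at a level of at least $1/2$, then $\beta^*$ attains, at the same level, a symmetric convex set $\Theta^*$ with
$$|\Theta^*|^{1/K}\le CC_\nu\,|\Theta|^{1/K}.$$

(b) Let $\|\cdot\|$ be any seminorm and $t\ge3$. If $\tilde\beta$ attains the ball of radius $r$ at level $1-e^{-t}$, then $\beta^*$ attains the ball of radius $24C_\nu(1+K/t)\,r$ at that level.

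(c) For the norm whose unit ball is $D_K$,
$$\sup_{\beta,\gamma}\big(E\|\beta^*-\beta\|^2\big)^{1/2}\le CC_\nu\,\sup_{\beta,\gamma}\big(E\|\tilde\beta-\beta\|^2\big)^{1/2}.$$
For an arbitrary seminorm the same holds with $CC_\nu K$ in place of $CC_\nu$.

**Proof.** By (8), $\beta^*$ attains $\Theta^*=3D_{C_\nu(K+t)}$ at level $1-e^{-t}$, for every $t>0$. By (4),
$$\Theta^*\subset3C_\nu(1+t/K)D_K,\qquad \Theta^*\subset12C_\nu(1+K/t)D_{t/4}. \tag{9}$$
Part (b) follows from the second inclusion and Proposition 4.2(b).

For (a) with $t\le3K$, use the first inclusion and Proposition 4.2(a). For $t>3K$ we have $\Theta^*\subset16C_\nu(\Theta-\Theta)$, and $|\Theta-\Theta|\le4^K|\Theta|$ by the Rogers–Shephard inequality [20].

For the first claim in (c), integrating the first inclusion over $t$ bounds the left side by $CC_\nu$. No estimator attains $D_K/88$ at level $1/2$, so the supremum on the right is at least $1/(88\sqrt2)$.

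For a general seminorm, call that supremum $R$. By Markov's inequality $\tilde\beta$ attains the ball of radius $e^{3/2}R$ at level $1-e^{-3}$. Hence the seminorm is at most $2e^{3/2}R$ on $D_{3/4}$. Now use $\Theta^*\subset4C_\nu(K+t)D_{3/4}$ and integrate over $t$. ∎

## 5. Method Comparison

### 5.1. Least Squares

In the location model with uniform noise, (5) gives an error of order at most $1/N$, while LS has order $N^{-1/2}$. The large sample formula of [1] assigns the LS covariance to the entropic estimator. It was derived through the $K$ moment equations, and in this example it does not describe the estimator based on all $N$ equations.

### 5.2. Maximum Lik elihood

Take $n$ individuals with $T\ge3$ observations each, and one further observation:
$$y_{ij}=\beta+\gamma_{ij}+\varepsilon_{ij},\qquad\sum_{j=1}^T\gamma_{ij}=0,\qquad y_0=\beta+\varepsilon_0.$$
The $\varepsilon_{ij}$ are uniform on $[-1,1]$ and $\varepsilon_0$ is standard normal. The references are the true laws, so $K=m=1$ and $\nu=2$ for every $T$. The average of the $y_{ij}$ is unbiased with variance $1/(3nT)$. By Theorem 4.2(c), the entropic estimator has root mean square error at most $C(nT)^{-1/2}$.

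The ML estimator of $\beta$ is unique. It is the point nearest to $y_0$ among those $b$ with $|\bar y_i-b|\le1$ for all $i$. We have
$$P(\bar\varepsilon_i>1-s)\le(Ts/2)^T/T!\le(es/2)^T.$$
Put $s=(2/e)(20n)^{-1/T}$. With probability at least $0.9$, the feasible interval contains $[\beta-s,\beta+s]$. Independently, $|\varepsilon_0|\ge s$ with probability above $0.45$. So the ML error is at least $(2/e)(20n)^{-1/T}$ with probability above $0.4$. If $T\ge\ln(20n)$, ML is inconsistent.

This is a failure of the type found by Neyman and Scott [21], and it occurs although the error law is known. The entropic estimator avoids it because of Lemma 2.2.

Our constants are large, but in regular problems the loss relative to ML is modest.

**Proposition 5.1.** Let $Q=F$ have an even, log-concave, absolutely continuous density on $\mathbb R$ with finite Fisher information $\mathcal I$. Put $\psi=I_Q'$. Then the sandwich variance satisfies $E\psi^2/(E\psi')^2\le4/\mathcal I$.

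### 5.3. The Bayesian Method

Now let $\beta$ be random and independent of the noise, and let $X$ have any rank. Suppose that the coordinates of $\beta$ are independent, that $Q_s$ is a product measure, and that each coordinate and its reference satisfy the conditions imposed on the errors. Append $K$ scalar blocks $y'_k=\beta_k+\varepsilon'_k$, with $\varepsilon'$ distributed as $-\beta$, and define $B$ for the enlarged model.

**Corollary 5.1.** Theorem 4.2 holds for the entropic estimator with signal reference $Q_s$, when probabilities and risks are averaged over $\beta$. The competitor may be the Bayes estimator.

**Proof.** The estimator with reference $Q_s$ is the diffuse estimator of the enlarged model evaluated at $y'=0$, that is, at $\varepsilon'=-\beta$. Their errors therefore have the same law. Any $\tilde\beta(y)$ gives an estimator $y'+\tilde\beta(y-Xy')$ in the enlarged model. Its error has the law of the error of $\tilde\beta$ under the prior. Apply Theorem 4.2. ∎

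## 6. More Closed Form Examples

### 6.1. Asymmetric Noise

Symmetry cannot simply be dropped. In the location model let $\varepsilon_i=E_i-1$ with $E_i$ standard exponential, and let $Q=F$. Then $I_Q(x)=x-\ln(1+x)$, and the error $h$ solves $N^{-1}\sum(E_i-h)^{-1}=1$. It converges to $-d$, where $d>0$ solves $E(E_1+d)^{-1}=1$. The estimator is inconsistent.

Symmetry may, however, come from the design. Suppose that each $X_i$ is multiplied by an independent, observed, fair random sign. Then $B$ is unchanged, and Proposition 4.1 gives (6) without evenness. So Theorem 4.1 holds for asymmetric noise as well.

### 6.2. Large Blocks

For general blocks, a power of $m$ in the constants is unavoidable. Take one block with noise $\varepsilon$ uniform on the unit ball of $\mathbb R^m$, and with the first coordinate vector as design. Add $y_0=\beta+\varepsilon_0$ with $\varepsilon_0\sim N(0,m^{-2})$. Let the references be the true laws.

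Under a tilt of size $\tau$ along a coordinate $x$, integration by parts gives $\tau E(1-x^2)=(m+1)Ex$. Hence $\nabla J(z)=\vartheta(z)z$ with $\vartheta(z)\ge m/(1-\|z\|_2^2)$. Let $\varepsilon_{(k)}$ denote the coordinates of $\varepsilon$. The first order condition gives
$$\beta^*-\beta=\varepsilon_0+\frac{\vartheta}{\vartheta+m^2}(\varepsilon_{(1)}-\varepsilon_0),\qquad \frac{\vartheta}{\vartheta+m^2}\ge\frac1{1+mL},\qquad L=1-\sum_{k\ge2}\varepsilon_{(k)}^2.$$
Since $E[mL]\le3$ and $\sqrt m\,\varepsilon_{(1)}$ is asymptotically standard normal, the error has order $m^{-1/2}$. The single observation $y_0$ has error of order $1/m$.

## 7. A Comment on Model Comparison

Golan and Gzyl [1] propose comparing models through their post-data entropies. With a diffuse signal reference, the entropy lost by imposing $\beta=b$ is
$$\mathcal E(b)=\sum_i\big[J_i(M_iy_i-W_ib)-J_i(M_iy_i-W_i\beta^*)\big].$$

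**Corollary 7.1.** Under Assumptions 2.1 and 2.2, put $r=C_0\nu^7(K+t)$. With probability at least $1-e^{-t}$,
$$\beta\in\{b:\mathcal E(b)\le r\}\subset\beta+3D_{2C_\nu(K+t)}.$$

**Proof.** We have $\mathcal E(\beta+h)=\Phi(h)-\min\Phi\ge\Phi(h)$. By (7), $\min\Phi\ge-r$, and $\Phi(h)\le r$ implies $B(h/3)\le2C_\nu(K+t)$. ∎

So the entropy ratio gives valid finite sample tests and confidence sets, whatever the number of incidental parameters.

## 8. Conclusions

Under symmetric log-concave noise and Assumption 2.2, the entropic estimator has confidence regions of nearly minimal volume for every design and sample size. At confidence $1-e^{-t}$ with $t\ge\max(K,3)$, it is nearly optimal in every norm. For concave error densities it needs to know only their supports. It keeps these properties in the presence of incidental parameters, provided that the residual dimension of each block and $\kappa$ stay bounded.

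We have not proved optimality for each individual coefficient, at a fixed confidence level, with a constant free of $K$. Theorem 4.2 loses a factor $K$ there, and we do not know whether some loss is real when all errors are independent. The exponent in $C_\nu$ has not been optimized, and our results do not cover discrete references or a misspecified support.

## Appendix: Proofs

**Proof of Lemma 2.1.** The moment comparison used here goes back to Borell [22]. The tilt $Q^\tau$ is log-concave, so $r\mapsto Q^\tau(G\ge r)$ is log-concave. Hence
$$\chi(x)=\sup\{r:Q^\tau(G\ge r)\ge e^{-x}\}$$
is positive, concave and nondecreasing on $(0,\infty)$. Under $Q^\tau$, $G$ has the law of $\chi(Y)$ with $Y$ standard exponential. Rescale $G$ so that $\chi(1)=1$. Then $\min(Y,1)\le\chi(Y)\le\max(Y,1)$, and
$$\mathrm{KL}(Q^\tau\|F^\tau)=\ln E\chi(Y)^\alpha-\alpha E\ln\chi(Y)\le\ln(1+\Gamma(\alpha+1))+\alpha.\qquad∎$$

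**Proof of Proposition 4.1.** Write $f=e^{-U}$ and let $\mathcal O$ be the interior of the common support.

*Step 0: Two properties of $J$.* Integrable log-concave functions decay exponentially, so $\Lambda=\Lambda_Q$ has an open domain. Hence $\nabla\Lambda$ maps that domain diffeomorphically onto $\mathcal O$, with inverse $\nabla J$ ([23], Chapter 9). Outside $\mathcal O$ we have $J=\infty$, by a separating hyperplane. So $J$ tends to infinity at $\partial\mathcal O$, and it also does so at infinity.

A centered real log-concave variable satisfies $|EY^3|\le2(EY^2)^{3/2}$ [16]. Applied to the tilts of $Q$, this gives $|\nabla^3\Lambda[w,w,w]|\le2\nabla^2\Lambda[w,w]^{3/2}$. With $w=(\nabla^2J)v$ we have $\nabla^2J[v,v]=\nabla^2\Lambda[w,w]$ and $\nabla^3J[v,v,v]=-\nabla^3\Lambda[w,w,w]$. Therefore
$$|\nabla^3J[v,v,v]|\le2\,\nabla^2J[v,v]^{3/2}. \tag{A1}$$

The second property is that $\nabla J$ is an approximate subgradient of the true potential:
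$$U(z)\ge U(y)+\langle\nabla J(y),z-y\rangle-\nu\qquad(y,z\in\mathcal O). \tag{A2}$$
For $Q=F$ this is a form of an inequality of Fradelizi [24]. To prove it, put $\tau=\nabla J(y)$ and let $e^{-\tilde U}$ be the density of $F^\tau$. The tilt $Q^\tau$ has mean $y$. Jensen's inequality and the variational formula for KL give
$$\tfrac12\big(\tilde U(y)-\tilde U(z)\big)\le\tfrac12E_{Q^\tau}\big[\tilde U-\tilde U(z)\big]\le\kappa+\ln\int e^{-(\tilde U(x)+\tilde U(z))/2}dx.$$
By convexity the integral is at most $\int e^{-\tilde U((x+z)/2)}dx\le2^m$. This proves (A2).

*Step 1: Restriction to a line.* Let $v\ne0$, and condition on the line through $\xi$ parallel to $v$. Write it as $y+sv$, with $y$ chosen so that the conditional median of $s$ is $0$. The conditional density $p=e^{-u}$ is log-concave on an open interval $\mathcal S$. Until the last sentence of Step 5, $E$ and $P$ refer to $p$.

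Put $j(s)=J(y+sv)$ and $\ell=(j'')^{-1/2}$. By (A1), $\ell$ is 1-Lipschitz. Since $j$ blows up at the ends of $\mathcal S$, it follows that $(s-\ell(s),s+\ell(s))\subset\mathcal S$.

Let $\Pi(s)$ be the smaller of the two tail probabilities at $s$, and define
$$H=p/\Pi,\qquad\phi(s)=\Big|\int_0^sH\Big|=-\ln(2\Pi(s)),\qquad w=\min(1,H^2).$$
The variable $\phi$ is standard exponential. Log-concavity gives $|u'|\le H$ for every subgradient $u'$. For almost every $s>0$,
$$(1/H)'=u'/H-1\in[-2,0], \tag{A3}$$
and symmetrically for $s<0$. Thus $H$ is nondecreasing as $s$ moves away from $0$, and $1/H$ is 2-Lipschitz and vanishes at any finite end of $\mathcal S$. Let $s_0$ minimize $j$. We claim that
$$|j'|\le4\nu H,\qquad |u'-j'|\le4\nu/\ell,\qquad j(0)-j(s_0)\le7\nu^2. \tag{A4}$$

For the first claim, suppose by symmetry that $k=j'(s)>\nu H(s)$. For $r>0$, convexity of $u$ and (A2) give $p(s+r)\le p(s)\min(e^{H(s)r},e^{\nu-kr})$. Integrating separately below and above $r=\nu/k$ yields $1/H(s)\le(e\nu+1)/k$.

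For the second, take $r=s\pm\ell(s)/2$. Convexity, and (A2) at the point $r$, give
$$u'(s)(r-s)\le u(r)-u(s)\le j'(r)(r-s)+\nu.$$
Since $|j'(r)-j'(s)|\le2/\ell(s)$, the claim follows.

For the third, (A2) at $s_0$ gives $p(s_0)\ge e^{-\nu}p(0)$. By log-concavity, the mass between $0$ and $s_0$ is at least $p(0)|s_0|(1-e^{-\nu})/\nu$, and it is at most $1/2$. As $H(0)=2p(0)$, we get $H(0)|s_0|\le1.6\nu$. Hence $j(0)-j(s_0)\le|j'(0)||s_0|\le7\nu^2$.

*Step 2: The curvature of $j$ controls $H$ on average.* Put $\mu=E\min(1,j'')$. We show that
$$Ew\le C\nu^2\mu. \tag{A5}$$
First, if $s\ge0$ and some subgradient satisfies $u'(s)\le\frac34H(s)$, then
$$\ell(s)H(s)\le112\nu. \tag{A6}$$
Otherwise the interval $[s,s+8/H(s)]$ lies in $[s,s+\ell(s)/2]\subset\mathcal S$, where $\ell\ge\ell(s)/2$. On it, (A4) gives $u'\le u'(s)+14\nu/\ell(s)\le\frac78H(s)$. By (A3), $1/H$ then decreases at rate at least $1/8$ and reaches $0$ inside $\mathcal S$, which is impossible.

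At $s=0$, either this argument or its mirror image applies, so $\ell(0)H(0)\le112\nu$. Hence $\ell\le113\nu/H(0)$ on $\{|s|\le1/H(0)\}$. This event has probability at least $1-e^{-1}$, because $\phi\ge H(0)|s|$. Therefore $w(0)\le C\nu^2\mu$.

Next, Fubini's theorem and (A3) give
$$\int_0^\infty wp=\frac{w(0)}2+\int_0^\infty w'\,\Pi=\frac{w(0)}2+\int_{\{s>0,\,H<1\}}2\Big(1-\frac{u'}H\Big)wp.$$
Where $u'>\frac34H$, the last integrand is at most $wp/2$, and this part can be absorbed on the left. Elsewhere it is at most $4wp\le C\nu^2\min(1,j'')p$, by (A6). The same holds for $s<0$, and (A5) follows.

*Step 3: $H$ controls the Hellinger distance.* Put
$$d^2=1-\int\sqrt{p(s)p(s+1)}\,ds=\frac12\sum_\pm E\Big(1-\sqrt{p(s\pm1)/p(s)}\Big)_+^2.$$
If $H(s)\le1/4$, then $[s-1,s+1]\subset\mathcal S$ and $|u'|\le H\le2H(s)$ on it. The quantity under the expectation is then at most $H(s)^2$. Otherwise it is at most $1\le16w(s)$. So $d^2\le16Ew\le C\nu^2\mu$.

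*Step 4: The possible decrease of $j$.* Let $\Delta_\pm=j(s\pm1)-j(s)$ and $a=\max(0,-\Delta_+,-\Delta_-)$. Consider $s\ge0$, the other side being symmetric.

By convexity and (A4), a step of length at most $1$ from $0$ lowers $j$ by at most
$$\min\big(|j'(0)|,\,j(0)-j(s_0)\big)\le7\nu^2\sqrt{w(0)}.$$
This also bounds $-\Delta_+$, again by convexity. For $-\Delta_-$, split the step at $0$ and use $|j'|\le4\nu H$. We obtain
$$a\le7\nu^2\sqrt{w(s)}+4\nu\int_{(s-1)_+}^sH\le11\nu^2\sqrt{w(s)}\,(1+\zeta),\qquad \zeta=\int_0^sH\,\mathbf 1_{\{H>1\}}.$$
The variable $\zeta$ vanishes where $H\le1$. Conditionally on $H>1$ it is standard exponential. Since $\cosh x-1\le x^2e^x/2$ for $x\ge0$, the condition $11\nu^2c\le1/2$ gives
$$E(\cosh ca-1)\le Cc^2\nu^4Ew\le Cc^2\nu^6\mu. \tag{A7}$$

*Step 5: Small shifts.* Put $\sigma=\frac14\min(1,j''(s))$. Either $\Delta_++\Delta_-=\infty$, or
$$\Delta_++\Delta_-=\int_{-1}^1(1-|r|)\,j''(s+r)\,dr\ge(1+\ell(s))^{-2}\ge\sigma.$$
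If one of $\Delta_\pm$ is negative, it equals $-a$ and the other is at least $a+\sigma$. If neither is, use $e^{-x}+e^{-x'}\le1+e^{-x-x'}$ for $x,x'\ge0$. In both cases,
$$\begin{aligned}\tfrac12\big(e^{-c\Delta_+}+e^{-c\Delta_-}\big)&\le\cosh ca-\tfrac12e^{-ca}(1-e^{-c\sigma})\\&\le\cosh ca-\tfrac14c\sigma+\tfrac14c^2a\sigma\\&\le1+\tfrac54(\cosh ca-1)-\tfrac18c\sigma.\end{aligned}$$
Take $c=c_0\nu^{-6}$ with $c_0$ small. By (A7) and Step 3, the expectation is at most $1-c\mu/64\le1-cd^2/(C\nu^2)$.

Let $\mathcal M$ denote the left side in the proposition, and write $\int\sqrt{f(x)f(x+v)}\,dx=e^{-b}$. The average of $d^2$ over lines is $1-e^{-b}$, so
$$\mathcal M\le1-\frac{c}{C\nu^2}(1-e^{-b}). \tag{A8}$$

*Step 6: Large shifts.* Let $r>s_0$ lie in $\mathcal S$, and put $A=j(r)-j(s_0)$ and $\ell_0=\ell(s_0)$. Since $|(1/\ell)'|\le j''$, we have $1/\ell\le j'+1/\ell_0$ on $[s_0,r]$. For $s\ge s_0+\ell_0$ we have $j'(s)\ge\int_0^{\ell_0}(\ell_0+x)^{-2}dx=1/(2\ell_0)$. Thus $(r-s_0)/\ell_0\le1+2A$, and $\int_{s_0}^r1/\ell\le1+3A$. By (A4),
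$$u(r)-u(s_0)\le13\nu A+4\nu.$$
The same holds for $r<s_0$.

By (A2) and (A4), $u(s)\ge u(s_0)-\nu$ and $j(s)-j(s_0)\le4\nu\phi(s)+7\nu^2$. With $L_\pm=u(s\pm1)-u(s)$, we conclude that
$$\Delta_\pm\ge\frac{L_\pm}{13\nu}-4\nu\phi-8\nu^2.$$
This remains true when $s\pm1\notin\mathcal S$, since then $\Delta_\pm=\infty$.

Now take unconditional expectations. We have $Ee^{-L_\pm/2}=e^{-b}$, so Jensen's inequality gives $Ee^{-xL_\pm}\le e^{-2xb}$ for $0<x\le1/2$. Also $Ee^{8c\nu\phi}=(1-8c\nu)^{-1}\le e^{16c\nu}$. The Cauchy–Schwarz inequality yields
$$\mathcal M\le\exp\Big(16c\nu^2-\frac{2cb}{13\nu}\Big).$$
If $b\ge208\nu^3$, this is at most $e^{-cb/(13\nu)}$. Otherwise $1-e^{-b}\ge b/(209\nu^3)$, and (A8) gives $\mathcal M\le e^{-cb/(C\nu^5)}$. ∎

**Proof of Lemma 4.1.** Let $e^{-U}$ now denote the joint density of $(\omega,\theta)$. Put $\rho=U(\omega,\theta)+Y$, with $Y$ an independent standard exponential. The triple $(\omega,\theta,\rho)$ has density $e^{-\rho}\mathbf 1\{U\le\rho\}$. Given $(\omega,\rho)$, the vector $\theta$ is therefore uniform on $\{\theta':U(\omega,\theta')\le\rho\}$. Let $g$ be the volume of this set. By the Brunn–Minkowski inequality, $g^{1/K}$ is concave on the convex set where $g>0$.

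For $r>0$ let
$$q(r)=\int g^re^{-\rho}\,d\omega\,d\rho=E\,g^{r-1}.$$
We use a reverse Lyapunov inequality of the kind due to Borell [22]. The function $r\ln(x/r)$ is jointly concave and is increasing in $x$. So $(g^{1/K}/r)^{Kr}e^{-\rho}$ is log-concave in $(r,\omega,\rho)$, and $r^{-Kr}q(r)$ is log-concave by Prékopa's theorem. Comparing the points $1/2$, $1$ and $2$, and using $q(1)=1$, gives
$$q(1/2)^2\,q(2)\le2^K.$$

Let $f=e^{-U}$. Integrating over $\rho$ first,
$$q(2)=\iiint\min\{f(\omega,\theta),f(\omega,\theta+h)\}\,d\omega\,d\theta\,dh.$$
Two probability densities satisfy Le Cam's inequality
$$\int\min(f,\tilde f)\ge\tfrac12\Big(\int\sqrt{f\tilde f}\Big)^2. \tag{A9}$$
By (4), $q(2)\ge\frac12\int e^{-2B}\ge2^{-K-1}V$. Hence $q(1/2)^2\le2\cdot4^K/V$. ∎

**Proof of Theorem 4.1.** Let $S=\{h:\Phi(h)\le0\}$, a compact convex set. Write $\Psi(\omega,\theta)=\sum_iJ_i(\eta_i)$, so that $\Phi(h)=\Psi(\omega,\theta-h)-\Psi(\omega,\theta)$.

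Condition on $(\omega,\rho)$. Let $\pi$ be the fraction of the set in Lemma 4.1 on which $\Psi(\omega,\cdot)\le\Psi(\omega,\theta)$. Then $|S|\ge\pi g$. Since $\theta$ is uniform on that set, $P(\pi\le x\mid\omega,\rho)\le x$. Therefore
$$E|S|^{-1/2}\le2Eg^{-1/2}\le(8\cdot4^K/V)^{1/2}.$$

Put
$$R=\int_{\{B<\infty\}}\exp\{-c\Phi(h)+c'B(h)/2\}\,dh.$$
Almost surely, $\Phi(h)<\infty$ implies $B(h)<\infty$, because $\eta_i$ and $\eta_i-W_ih$ are then both interior to the support of $f_i$. By (6) and (4), $ER\le(2/c')^KV$. Hölder's inequality gives
$$E(R/|S|)^{1/3}\le(ER)^{1/3}\big(E|S|^{-1/2}\big)^{2/3}\le\big[8(8/c')^K\big]^{1/3}.$$
Hence, with probability at least $1-e^{-t}$,
$$\ln(R/|S|)\le\Xi:=\ln8+K\ln(8/c')+3t\le C\nu(K+t).$$

Work on this event, and let $\bar h$ be the centroid of $S$. Restricting the integral $R$ to $S$ and using Jensen's inequality gives $c'B(\bar h)\le2\Xi$.

Now fix $h$ with $\Phi(h)<\infty$. The set $(h+S)/2$ has volume $2^{-K}|S|$ and centroid $(h+\bar h)/2$, and $\Phi\le\Phi(h)/2$ on it. Restricting the integral to this set gives
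$$c'B\big((h+\bar h)/2\big)\le c\,\Phi(h)+2\Xi+2K\ln2.$$
Since $h/3=\frac23\cdot\frac{h+\bar h}2+\frac13(-\bar h)$ and $B$ is even and convex,
$$c'B(h/3)\le\tfrac23c\,\Phi(h)+2\Xi+K.$$
Substituting the values of $c$ and $c'$ proves (7). Finally, $\Phi(\beta^*-\beta)\le I_s(\beta)-I_s(\beta^*)\le I_s(\beta)$, which gives (8). ∎

**Proof of Proposition 4.2.** We use one elementary fact twice. Let $\zeta_R$ be uniform on a ball of radius $R$ and independent of a random pair $(A,\xi)$. Then the total variation distance between the laws of $(A,\zeta_R+\xi)$ and $(A,\zeta_R)$ tends to $0$ as $R\to\infty$.

The data are equivalent to the reduced data $W\beta+\eta$ together with the orthogonal projection of $y$ on the range of the block diagonal matrix $Z=\operatorname{diag}(Z_i)$. Draw $Z\gamma=\zeta_R$ in that range. By the fact above, we may replace the projection by $\zeta_R$ itself. This gives randomized estimators $\tilde\beta_R$ based only on $W\beta+\eta$, with
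$$\liminf_{R\to\infty}P_\beta(\tilde\beta_R-\beta\in\Theta)\ge1-e^{-t}\qquad\text{for every }\beta.$$

(b) If $h\notin\Theta-\Theta$, then $\Theta$ and $h+\Theta$ are disjoint. The event $\{\tilde\beta_R\in\Theta\}$ is then a test of $\beta=0$ against $\beta=h$. By (A9), $\frac12e^{-2B(h)}\le2e^{-t}$. Thus $B(h)\ge(t-\ln4)/2$, which exceeds $t/4$ for $t\ge3$.

(a) The reduced data are equivalent to $(\omega,\beta+\theta)$. So $\tilde\beta_R-\beta=\theta+\varphi_R(\omega,\beta+\theta,\zeta_R)$ for some function $\varphi_R$. Draw $\beta$ uniformly from a ball of radius $R'$. Replacing $\beta+\theta$ by $\beta$ inside $\varphi_R$ changes probabilities by an amount that tends to $0$ as $R'\to\infty$, uniformly in $R$.

After this replacement, Lemma 4.1 bounds the probability of falling in $\Theta$ by
$$E\min(1,|\Theta|/g)\le(2\cdot4^K|\Theta|/V)^{1/2}.$$
Let $R\to\infty$, using Fatou's lemma, and then let $R'\to\infty$. We obtain $|\Theta|\ge V/(8\cdot4^K)$. Since $V\ge e^{-K}|D_K|$ and $32e<87$, the claim follows. ∎

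**Proof of Proposition 5.1.** Let $p$ be a log-concave density with mean $0$ and variance $\sigma^2$, and let $k$ be a subgradient of $-\ln p$ at $0$. We first show that $k^2\sigma^2\le2$.

Multiply $p$ by a constant so that $p(0)=1$. Let $A$ be the common absolute first moment of the two half-lines. On $x>0$, each function $p(\pm x)-e^{-x/\sqrt A}$ has first moment zero and changes sign at most once, from positive to negative. So each half-line has mass at least $\sqrt A$ and second moment at most $2A^{3/2}$. Hence $\sigma^2\le2A$. On one half-line $p(x)\le e^{-|k||x|}$, so $Ak^2\le1$.

Now write $f=e^{-U}$, and apply this bound to the tilt of $Q$ with mean $y$, whose variance is $1/\psi'(y)$. It gives
$$(U'-\psi)^2\le2\psi'.$$
By (A4), $|\psi|\le CH$. For $s>0$, $H(s)$ is the conditional mean of $U'$ beyond $s$, so Hardy's inequality gives $EH^2\le4\mathcal I$. Thus $E\psi^2<\infty$. Fubini's theorem gives $E\psi'=E\psi U'$. Therefore
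$$2\sqrt{\mathcal I\,E\psi^2}\le\mathcal I+E\psi^2=E(U'-\psi)^2+2E\psi'\le4E\psi'.\qquad∎$$
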